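\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\X}{\mathsf{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Round trips of the Wang-Landau algorithm with many strata\\ and small step-sizes: an exact speed-up over the ideal sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the Wang-Landau algorithm with the ideal flat-histogram sampler, which knows the weights of the strata, by counting round trips between the two extreme strata. The state space is general. Moves are restricted to neighboring strata, where the proposal has a density bounded above and below with respect to the conditional target laws. We let the number $d$ of strata go to infinity, with a step-size $\gamma=O(1/d)$ and a run long enough to fill the free energy wells. We prove that the algorithm then makes asymptotically $\EE[\xi\coth\xi]$ times as many round trips as the ideal sampler. Here $\xi$ is a centered Gaussian variable with variance $\gamma\cT_\star/(2d)$, and $\cT_\star$ is the ideal round trip time. This factor exceeds one and is unbounded as $\gamma d$ grows. For step-sizes $\gamma_\star n^{-\alpha}$ with $0<\alpha<1/2$, and wells which are not too deep, the algorithm thus goes through a phase in which it beats every fixed choice of weights. For $1/2\le\alpha<1$, it has the speed of the ideal sampler once the wells are filled.
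\end{abstract}

\section{Introduction}

The Wang-Landau algorithm~\cite{WL} splits the state space into strata and penalizes a stratum at each visit. The accumulated penalties estimate the probabilities of the strata. The algorithm is therefore usually seen as an approximation of the \emph{ideal sampler}, the Metropolis-Hastings chain which is reweighted by the exact probabilities. In the physics literature, performance is measured by the round trip time between the extreme strata. The ideal sampler serves as a benchmark~\cite{Dayal}, and other fixed weights may be tuned to improve on it~\cite{THT}.

Convergence of the algorithm is studied in~\cite{FJKLS1,JR,DL}. The study of its efficiency was initiated by Fort, Jourdain, Kuhn, Leli\`evre and Stoltz~\cite{FJKLS2}, who obtained the first exit time of a three-state model for step-sizes $\gamma_\star n^{-\alpha}$; see also~\cite{SHUS,Partial}. They also discussed the later transitions formally, and observed that exponents $\alpha<1/2$, which their convergence theory excludes, give much faster exits. In these works, the competitor is the unbiased chain and the gain comes from filling the wells. This leaves open the role of the adaption afterwards. Does it only add noise to the ideal sampler, or does it change the speed at which the strata are explored?

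The aim of this article is to answer this question when the strata are numerous and each of them is explored quickly. If there are $d+1$ strata and the step-size is $O(1/d)$, we show that the adaption multiplies the round trip rate of the ideal sampler by an explicit factor larger than one. This factor depends on the model only through the ideal round trip time. It can be arbitrarily large, whereas fixed weights gain at most a bounded factor. For the step-sizes of~\cite{FJKLS2}, the effect appears for $\alpha<1/2$ and disappears for $1/2\le\alpha<1$.

That self-repulsion accelerates a one-dimensional walk is known from the ``true'' self-avoiding walk~\cite{APP}. Superdiffusive limit theorems were proved for bond repulsion~\cite{Toth,TW,KP} and for site repulsion in continuous time~\cite{TV}; see also~\cite{KMMP}. The related time scale $d^{3/2}$ is discussed for sampling algorithms in~\cite{METK,EL}. The closest work is by Jourdain, Leli\`evre and Zitt~\cite{JLZ}. They use the representation of~\cite{TV} to prove the ergodicity of metadynamics on a segment, and show that a bias appears when the stratum index does not evolve autonomously. The proofs in~\cite{Toth,TV,JLZ} rest on independent processes attached to the edges. We cannot use this structure: time is discrete, the walker carries its position inside a stratum, and a decreasing step-size couples all the edges. We use martingales in time instead, in the spirit of the proof of the Ray-Knight theorems by Tanaka's formula~\cite[Chapter~XI]{RY}.

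\medskip

Section~\ref{sec:algo} describes the algorithm and the assumptions. The results are stated in Section~\ref{sec:res} and proved in Section~\ref{sec:proof}. Section~\ref{sec:disc} discusses their scope.

\section{Description of the algorithm}\label{sec:algo}

\subsection{Notation and preliminaries}

Let $\pi$ be a probability measure on a Polish space $\X$, partitioned into strata $\X_0,\dots,\X_d$. We write $I(x)=j$ if $x\in\X_j$, and set
\[
\theta_\star(j)=\pi(\X_j)>0,\qquad \mu_j=\pi(\,\cdot\mid\X_j),\qquad \mu=\sum_{j=0}^d\mu_j .
\]
Two points $x,y$ are \emph{neighbors} if $|I(x)-I(y)|\le1$. The mean depth of the free energy wells is
\[
\cD=\frac1{d+1}\sum_{j=0}^d\ln\frac{\theta_\star(j)}{\min_k\theta_\star(k)} .
\]
For positive weights $\theta=(\theta(0),\dots,\theta(d))$, let $P_\theta$ be the Metropolis-Hastings kernel with proposal $Q$ and target $\pi_\theta(dx)\propto\pi(dx)/\theta(I(x))$. The ideal sampler has kernel $P_{\theta_\star}$ and invariant law $\mu/(d+1)$.

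\subsection{The algorithm with deterministic step-sizes}

Start from any $X_0\in\X$ and from $\theta_0\equiv1$. Given $(X_n,\theta_n)$, draw $X_{n+1}$ according to $P_{\theta_n}(X_n,\cdot)$ and set
\begin{equation}\label{eq:WL}
\theta_{n+1}(j)=\theta_n(j)\bigl(1+\gamma_{n+1}\un_{\X_j}(X_{n+1})\bigr).
\end{equation}
This is the algorithm of~\cite{FJKLS2}, written with unnormalized weights. We consider a sequence of models indexed by $d\to\infty$, observed up to a time $N=N(d)$, under two assumptions.

\begin{itemize}
\item[\textbf{A1}] There is $\kappa\in(0,1)$, independent of $d$, such that $Q(x,dy)$ is the sum of $q(x,y)\mu(dy)$ and of a nonnegative multiple of $\delta_x(dy)$, where $\kappa\le q(x,y)\le1/\kappa$ if $x,y$ are neighbors and $q(x,y)=0$ otherwise.
\item[\textbf{A2}] The step-sizes are $\gamma_n=\gamma_\star n^{-\alpha}$, where $\alpha\in[0,1)$ is fixed and $\gamma_\star\in(0,1]$ may depend on $d$. Moreover,
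\[
\text{(a)}\quad \gamma_N\,d=O(1),\qquad\qquad\text{(b)}\quad \cD+\ln^2N=o(N\gamma_N/d).
\]
\end{itemize}

Assumption A1 is a local counterpart of the assumptions of~\cite{FJKLS1}, where the proposal density is bounded below on the whole space. It puts no constraint on $\theta_\star$ and requires no homogeneity in $j$. It holds for the model of~\cite{FJKLS2} extended to $d+1$ states, with $q=1/3$ between neighbors and any target. It also holds on $\X=[0,1]^k$ for a density proportional to $\exp(-d\,U_1(x_1)-U_2(x))$, with $U_1$ Lipschitz and $U_2$ bounded, if the strata are equal slabs in the direction $x_1$ and one proposes a uniform point in the current slab or an adjacent one. In this example the stratum index is in general not a Markov chain, even for fixed weights.

In A2(b), $N\gamma_N/d$ is the order of the mean logarithmic penalty at time $N$. The condition says that the wells are filled well before time $N$.

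\section{Analytical results on the round trips}\label{sec:res}

\subsection{Round trips with fixed weights}

A \emph{round trip} is recorded at time $n$ if $X_n\in\X_d$ and the last earlier visit to $\X_0\cup\X_d$ was to $\X_0$. Let $\cN(m,n]$ be the number of round trips recorded in $(m,n]$. For the chain with fixed kernel $P_\theta$, the ergodic theorem shows that $n/\cN(0,n]$ converges to a constant $\cT(\theta)$. We set $\cT_\star=\cT(\theta_\star)$. The following elementary bounds are proved in Section~\ref{sec:tanaka}.

\begin{prop}\label{prop:fixed}
Under A1, $\cT(\theta)\ge2d^2$ for all $\theta$, and $\cT_\star\le Cd^2$, where $C$ depends only on $\kappa$.
\end{prop}

\subsection{Precise statement for the adaptive dynamics}

For $s\ge0$, let $\xi_s$ be a centered Gaussian variable with variance $s/2$, and define
\begin{equation}\label{eq:S}
S(s)=\EE\bigl[\xi_s\coth\xi_s\bigr],\qquad S(0)=1 .
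\end{equation}
The function $S$ is continuous and increasing. It satisfies $S(s)=1+s/6+O(s^2)$ as $s\to0$, and $S(s)\sim\sqrt{s/\pi}$ as $s\to\infty$.

\begin{theo}\label{th:main}
Under A1 and A2, as $d\to\infty$,
\[
\cN(N/2,N]\ \Big/\sum_{N/2<n\le N}\frac{S(\gamma_n\cT_\star/d)}{\cT_\star}\ \longrightarrow\ 1\qquad\text{in probability.}
\]
\end{theo}

Around time $n$, the algorithm is thus $S(\gamma_n\cT_\star/d)$ times faster than the ideal sampler. The case $\alpha=0$ covers constant step-sizes of order at most $1/d$. For the step-sizes of~\cite{FJKLS2}, there is a transition at $\alpha=1/2$.

\begin{cor}\label{cor}
Assume A1, and let $\gamma_n=\gamma_\star n^{-\alpha}$ with $\gamma_\star\in(0,1]$ independent of $d$.
\begin{itemize}
\item Let $0<\alpha<1/2$ and $\cD=o(d^{1/\alpha-2})$. For every $K>0$, there is $t>0$ such that, for $N=\lfloor t\,d^{1/\alpha}\rfloor$,
\[
\lim_{d\to\infty}\PP\Bigl(\cN(N/2,N]\ge K\,\frac{N/2}{\inf_\theta\cT(\theta)}\Bigr)=1 .
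\]
\item Let $1/2\le\alpha<1$. For any $N$ satisfying A2(b), $\cT_\star\,\cN(N/2,N]/(N/2)\to1$ in probability.
\end{itemize}
\end{cor}

\begin{proof}
In the first case, A2 holds and $\gamma_n\cT_\star/d\ge2\gamma_\star t^{-\alpha}$ for $n\le N$. Since $S$ is unbounded, Proposition~\ref{prop:fixed} gives the result for small $t$. In the second case, $\gamma_Nd\le d/N^{1-\alpha}\to0$.
\end{proof}

\section{Proofs}\label{sec:proof}

The idea is the following. In the electrical network of the chain, the algorithm raises the resistances wherever it goes. A Tanaka formula controls the differences between the weights, and shows that the weights converge to the local time of a one-dimensional self-interacting process. We compute the law of this local time with a martingale obtained by averaging over an auxiliary Brownian potential. In this average, a Gaussian integration by parts cancels the drift caused by the adaption.

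We work with
\[
Y_n(j)=\theta_n(j)/\theta_\star(j),\qquad H_n=\ln Y_n,\qquad I_n=I(X_n).
\]
Maxima over $j$ are denoted by $Y_n^*,H_n^*$ and means over $j$ by $\bar Y_n,\bar H_n$. Note that $\bar H_n-\bar H_0$ is deterministic, and that multiplying $Y_0$ by a constant does not affect $(X_n)$. We set
\[
T_j(a)=\inf\{n:Y_n(j)\ge a\},\qquad\tau_a=T_0(a).
\]
A \emph{$\gamma$-run} is the algorithm started from an arbitrary pair $(X_0,Y_0)$, with non-increasing step-sizes in $[\gamma/2,\gamma]$. Assumption A1 is in force throughout. Constants depend only on $\kappa$, on $\alpha$, and on the bound $\bar s$ on $\gamma d$ when there is one. The notation $\|\cdot\|_p$ refers to $L^p(\PP)$.

\subsection{Proof of Theorem~\ref{th:main}}

We rely on two results, proved in Sections~\ref{sec:tanaka} and~\ref{sec:unit}.

\begin{lemma}\label{lem:apriori}
For each $p\ge2$, there is $C_p$ such that the following holds for any $\gamma$-run with $\gamma\le1/C_p$. If $a\ge Y_0^*$, then $T_j(a)$ is almost surely finite and
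\begin{equation}\label{eq:moment}
\|Y_{T_j(a)}(k)\|_p\le C_p\,a\,\e^{C_p\gamma|k-j|}\qquad\text{for all }j,k.
\end{equation}
If moreover $\gamma d\le\bar s$, $Y_0^*\le\gamma$ and $a\ge\sqrt\gamma$, there is a random variable $\Xi$, with $\|\Xi\|_p$ bounded in terms of $p,\kappa,\bar s$, such that
\begin{equation}\label{eq:holder}
|Y_n(k)-Y_n(l)|\le a\,\Xi\,\sqrt{\gamma d}\,\bigl(|k-l|/d\bigr)^{1/4}\qquad\text{for all }k,l\text{ and }n\le T_j(a).
\end{equation}
\end{lemma}

\begin{prop}\label{prop:unit}
Consider a sequence of $\gamma$-runs with $d\to\infty$, $\gamma d\le\bar s$, $Y_0^*\le\gamma$ and $\inf_n\gamma_n/\gamma\to1$. Set $s=\gamma\cT_\star/d$ and $\cN=\cN(\tau_1,\tau_\e]$. Then $\limsup\EE[(s\cN)^2]\le C$ and $\EE[s\cN]-S(s)\to0$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\Delta=N\gamma_N/d$. By A2, $N/d^2\to\infty$, and $1/\gamma_N\le N$ for large $d$.

\emph{Step 1: a uniform comparison.} For a $\gamma$-run with $\gamma\le1/C_2$, with probability at least $1-CN^{-3}$,
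\begin{equation}\label{eq:flood}
H_n(k)\le\max\bigl(H_0^*,H_n(j)\bigr)+C\gamma|k-j|+C\ln N\qquad\text{for all }j,k\text{ and }n\le2N .
\end{equation}
Indeed, $Y_{T_j(a)}(k)$ exceeds $N^3$ times the bound~\eqref{eq:moment} with probability at most $N^{-6}$. Take a union bound over $j$, $k$ and $a=Y_0^*\e^l$, $0\le l\le2N+1$, and use the smallest such $a$ with $a>Y_n(j)$.

\emph{Step 2: filling the wells.} Apply~\eqref{eq:flood} on each block of times $(2^i,2^{i+1}]$ with $2^i\le N$. We leave out the initial blocks on which the step-size exceeds $1/C_2$; they have bounded total length. We claim that, for $n$ in the block,
\[
H_n^*\le\max(H^*_{2^i},\bar H_n)+C\gamma_{2^i}\min(d,2^{i/2})+C\ln N .
\]
Let $k$ maximize $H_n$. If $2^i\ge d^2$, choose $j$ with $H_n(j)\le\bar H_n$. Otherwise, one of the $\lceil2^{i/2}\rceil$ strata closest to $k$ is visited at most $2^{i/2}$ times in the block, and we choose it as $j$. This proves the claim. The sum of the errors over the blocks is at most
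\[
C\ln^2N+C\gamma_Nd\,(N/d^2)^\alpha\ln(N/d^2)=o(\Delta).
\]
Since $H_0^*-\bar H_0=\cD$, we get $\max_{n\le N}(H_n^*-\bar H_n)=o(\Delta)$ with probability tending to one.

\emph{Step 3: counting.} Fix $\eps>0$. By Proposition~\ref{prop:unit}, there is $\delta\in(0,\eps)$, with $1/(2\delta)$ an integer, such that $|\EE[s\cN]-S(s)|\le\eps$ and $\EE[(s\cN)^2]\le C$ for all runs with $d\ge1/\delta$, $\gamma d\le\bar s$, $Y_0^*\le\gamma$ and step-sizes in $[(1-5\delta)\gamma,\gamma]$.

Cut $(N/2,N]$ into windows $(tN,(t+\delta)N]$, and fix one of them. Condition on the past at time $N_0=\lfloor(t-\delta)N\rfloor$, where we may assume that $H^*_{N_0}-\bar H_{N_0}=o(\Delta)$. Freeze the step-size after the end of the window. We obtain a $\gamma$-run with $\gamma=\gamma_{N_0+1}$. Throughout the window, $\bar H_n-H^*_{N_0}\ge c\,\delta\Delta\gg\ln N$. Hence~\eqref{eq:flood}, used with $j=0$ and with $k=0$, gives $|H_n(0)-\bar H_n|\le C\ln N$ in the window.

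For an integer $h$, let $\cN_h=\cN(\tau_{\e^h},\tau_{\e^{h+1}}]$. With probability tending to one, the number of round trips in the window lies between two sums of $\cN_h$ over deterministic intervals of levels $h$. Both intervals have length $L=(1+O(\delta))\,\delta N\gamma/d$.

Let $K=\lceil4\ln N\rceil$, and let $\mathcal G_h$ be the past at time $\tau_{\e^{h-K}}$. By~\eqref{eq:moment}, at this time $Y^*\le N^3\e^{h-K}\le\gamma\e^h$, except on an event of probability at most $CN^{-5}$. On the exceptional event we bound $\cN_h$ by the number of visits to $\X_0$, which is at most $C/\gamma\le CN$. With $s=\gamma\cT_\star/d$, this gives
\[
\EE[(s\cN_h)^2]\le C,\qquad\EE\bigl|\EE[s\cN_h\mid\mathcal G_h]-S(s)\bigr|\le\eps+o(1).
\]
The variables $s\cN_h-\EE[s\cN_h\mid\mathcal G_h]$ are orthogonal when their indices differ by more than $K$. Their sum thus has $L^2$ norm $O(\sqrt{KL})=o(L)$. Therefore both sums of $\cN_h$ are equal to
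\[
LS(s)/s=(1+O(\delta))\,\delta N\,S(s)/\cT_\star,
\]
up to a relative error $\eps+o(1)$ in $L^1$. It remains to add up the windows, use the continuity of $S$, and let $\eps\to0$.
\end{proof}

\subsection{A Tanaka formula, and proofs of Proposition~\ref{prop:fixed} and Lemma~\ref{lem:apriori}}\label{sec:tanaka}

Write $P_Y$ for the kernel with weights $\theta=Y\theta_\star$, and $\nabla f(x,y)=f(y)-f(x)$ for neighbors $x,y$. Then $P_Yf(x)-f(x)=Y(I(x))\,\cL_Yf(x)$, where
\[
\cL_Yf(x)=\int c_Y(x,y)\nabla f(x,y)\,\mu(dy),\qquad c_Y(x,y)=\min\Bigl(\frac{q(x,y)}{Y(I(x))},\frac{q(y,x)}{Y(I(y))}\Bigr).
\]
The subscript $\star$ refers to $Y\equiv1$, and double integrals are taken with respect to $\mu\otimes\mu$. For neighbors $x\in\X_j$ and $y\in\X_k$,
\begin{equation}\label{eq:ell}
\kappa\le\bigl(Y(j)\vee Y(k)\bigr)\,c_Y(x,y)\le1/\kappa,\qquad P_Y(x,\cdot)\ge\kappa\mu_j .
\end{equation}
Each $P_Y$ is uniformly ergodic. So, for bounded $g$ with $\mu(g)=0$, the equation $\cL_Yf=g$ has a unique bounded solution with $\mu_0(f)=0$. We always use this normalization.

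Let $G_Y^i$ solve $\cL_YG^i_Y=\un_{\X_i}-\un_{\X_{i+1}}$, for $0\le i<d$. For a bounded antisymmetric function $\phi$ on pairs of neighbors, the \emph{potential of $\phi$ in the network $c_Y$} is the solution $w$ of
\[
\int c_Y(x,y)\,(\nabla w-\phi)(x,y)\,\mu(dy)=0\qquad\text{for all }x .
\]
Let $\rho=1-\kappa$. The point of the next lemma, proved in Section~\ref{sec:tech}, is that it holds for all $Y$, however irregular.

\begin{lemma}\label{lem:network}
Let $\phi_l=\sup\{|\phi(x,y)|:x\in\X_l\}$. For any positive $Y$ and any neighbors $x\in\X_j$, $y\in\X_k$,
\begin{gather}
\sup|w|\le C\sum_l\phi_l,\qquad|\nabla w(x,y)|\le C\sum_l\rho^{|l-j|}\phi_l,\label{eq:pot}\\
|\nabla G_Y^i(x,y)|\le C\rho^{|i-j|}\bigl(Y(j)\vee Y(k)\bigr).\label{eq:green}
\end{gather}
\end{lemma}

Given numbers $\lambda_0,\dots,\lambda_{d-1}$, set
\[
F_Y=\sum_i\lambda_iG_Y^i,\qquad\Lambda_j=\sum_i|\lambda_i|\rho^{|i-j|}.
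\]
Then $\cL_YF_Y=\lambda_j-\lambda_{j-1}$ on $\X_j$, with $\lambda_{-1}=\lambda_d=0$. As this does not depend on $Y$,
\begin{equation}\label{eq:pert}
F_{Y'}-F_Y\ \text{ is the potential of }\ (c_Y/c_{Y'}-1)\nabla F_Y\ \text{ in the network }c_{Y'} .
\end{equation}
Suppose that $Y'$ results from $Y$ by one update in the stratum $j$. A conductance between $\X_j$ and $\X_k$ can change only if $Y(k)\le2\kappa^{-2}Y(j)$. Hence Lemma~\ref{lem:network} gives
\begin{equation}\label{eq:update}
\sup|F_{Y'}-F_Y|\le C\Lambda_j\bigl(Y'(j)-Y(j)\bigr).
\end{equation}
Next, compare $Y$ with a constant vector. The ratio $c_\star/c_Y$ lies between the values of $Y$ at the two ends of the pair. So~\eqref{eq:pert} also gives, for $x\in\X_j$,
\begin{equation}\label{eq:flat}
|\nabla F_Y-Y(j)\nabla F_\star|(x,y)\le C\sum_l\rho^{|l-j|}\Lambda_l\,|Y(l)-Y(j)| .
\end{equation}

For $\lambda\equiv1$, write $\cR(Y)=\mu_d(F_Y)$, $\psi=F_\star$ and $R=\mu_d(\psi)$. In this case $\iint_{\X_j\times\X_{j+1}}c_Y\nabla F_Y=1$ for each $j<d$, while $\iint_{\X_j\times\X_{j+1}}c_Y\le1/Y(j)$. By the Cauchy-Schwarz inequality and~\eqref{eq:green},
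\begin{equation}\label{eq:res}
\cR(Y)=\frac12\iint c_Y(\nabla F_Y)^2\ge\sum_{j<d}Y(j),\qquad|\nabla\psi|\le C,\qquad d\le R\le Cd .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The rate $1/\cT(\theta)$ is the capacity between $\X_0$ and $\X_d$ for the reversible kernel $P_\theta$. The Dirichlet principle with the test function $I/d$ bounds it by $1/(2d^2)$.

For the ideal sampler, $P_\star\psi-\psi=\un_{\X_0}-\un_{\X_d}$. By optional stopping, starting anywhere in $\X_0$, the mean number of visits to $\X_0$ before reaching $\X_d$ is $R+O(1)$. These visits have frequency $1/(d+1)$, so that
\begin{equation}\label{eq:Tstar}
\cT_\star=(d+1)(R+O(1)).\qedhere
\end{equation}
\end{proof}

Now consider a $\gamma$-run. Put $\gamma_0=\gamma_1$, $\bar\gamma_n=\gamma_n/(1+\gamma_n)$ and
\[
f_n=\bar\gamma_n\,P_{Y_n}F_{Y_n}(X_n),\qquad D_n=\sum_i\lambda_i\bigl(Y_n(i+1)-Y_n(i)\bigr).
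\]
Since $Y_n(I_n)-Y_{n-1}(I_n)=\bar\gamma_nY_n(I_n)$, we have $f_n+D_n=\bar\gamma_nF_{Y_n}(X_n)+D_{n-1}$. This yields the Tanaka formula
\begin{equation}\label{eq:tanaka}
f_n+D_n=f_0+D_0+M_n+A_n+B_n,
\end{equation}
where $M$ is a martingale, and
\begin{gather*}
M_n=\sum_{m=1}^n\bar\gamma_m\bigl(F_{Y_{m-1}}(X_m)-P_{Y_{m-1}}F_{Y_{m-1}}(X_{m-1})\bigr),\\
A_n=\sum_{m=1}^n\bar\gamma_m(F_{Y_m}-F_{Y_{m-1}})(X_m),\qquad B_n=\sum_{m=1}^n(\bar\gamma_m/\bar\gamma_{m-1}-1)f_{m-1}.
\end{gather*}
By~\eqref{eq:green} and~\eqref{eq:update}, up to time $n$, the values of $|f|$, the jumps of $M$ and the total variations of $A$ and $B$ are all at most
\begin{equation}\label{eq:fv}
C\gamma\sum_j\Lambda_jY_n(j).
\end{equation}
For $B$, there is an extra factor $1-\gamma_n/\gamma$. By~\eqref{eq:ell} and~\eqref{eq:green}, an increment of $M$ starting from $\X_j$ has conditional variance at most $C\gamma^2\Lambda_j^2\,Y(j)\max_{|k-j|\le1}Y(k)$. The values of $Y(j)$ at successive visits grow geometrically, so they add up to at most $CY_n(j)/\gamma$. Therefore
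\begin{equation}\label{eq:bracket}
\langle M\rangle_n\le C\gamma\sum_j\Lambda_j^2\,Y_n(j)^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
Fix $n$, and let $z_k=\|Y_{T_j(a)\wedge n}(k)\|_p<\infty$. Take for $\lambda$ the indicator of the edges between $j$ and $k$. Burkholder's inequality~\cite[Theorem~2.11]{HH} bounds the $L^p$ norm of the maximum of a martingale by a constant times those of the square root of its bracket and of its largest jump. With~\eqref{eq:tanaka}--\eqref{eq:bracket}, it gives
\[
z_k\le3a+C_p\,\gamma\sum_i\Lambda_iz_i+C_p\Bigl(\gamma\sum_i\Lambda_i^2z_i^2\Bigr)^{1/2}.
\]
Here $\Lambda_i$ decays like $\rho$ to the power of the distance from $i$ to the interval between $j$ and $k$. Let $z=\max_kz_k\e^{-\beta\gamma|k-j|}$, where $\beta\ge1$ and $\beta\gamma\le|\ln\rho|/2$. Summing geometric series, we find $z\le3a+C_p\beta^{-1/2}z$. Choose $\beta$ large and let $n\to\infty$. Since $\bar H_n\to\infty$, this shows that $T_j(a)$ is finite, and proves~\eqref{eq:moment}.

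Under the additional assumptions, the same inequalities for the edges between $k$ and $l$ give
\[
\Bigl\|\sup_{n\le T_j(a)}|Y_n(k)-Y_n(l)|\Bigr\|_p\le C_p\,a\sqrt{\gamma|k-l|}.
\]
We may assume $p>4$. Kolmogorov's chaining argument, for the supremum norm in $n$, then yields~\eqref{eq:holder}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unit}}\label{sec:unit}

By~\eqref{eq:Tstar}, we may replace $\gamma\cT_\star/d$ by $\gamma R$. Passing to a subsequence, we assume that $\gamma R$ converges, and we now write $s$ for its limit. The following two lemmas are proved in Section~\ref{sec:tech}.

\begin{lemma}\label{lem:limit}
Assume $s>0$. There are deterministic points $0=y_0<\dots<y_d$ with $y_d\to s$, bounded deterministic numbers $m_j$ with $m_0=0$, and a change of time with the following property. Along a subsequence, the position $y_{I_n}$ and the profile $y_j\mapsto\e^{-m_j}Y_n(j)$ converge jointly in law, locally uniformly in $t>0$, to a continuous pair $(Z_t,\ell_t)$.

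The function $\ell_t$ is the occupation density on $[0,s]$ of $Z$ up to time $t$. It is positive for $t>0$, tends uniformly to zero as $t\to0$, and $\ell_t(0)\to\infty$ as $t\to\infty$. Moreover, there is a continuous local martingale $M$ with $d\langle M\rangle_t=2\ell_t(Z_t)\,dt$ such that, for all $\lambda\in C^1([0,s])$,
\begin{equation}\label{eq:ito}
d\int_0^{Z_t}\lambda\ell_t=\lambda(Z_t)\,dM_t+\Bigl(\lambda'+\frac\lambda2\Bigr)(Z_t)\,dt+\lambda(0)\,d\ell_t(0)-\lambda(s)\,d\ell_t(s).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:law}
For such a pair, let $\tau_a=\inf\{t:\ell_t(0)\ge a\}$, and let $W$ be a standard Brownian motion. Then $\ell_{\tau_a}$ has the law of $(a\e^{W_y})_{0\le y\le s}$. Moreover, for $0<a'<a$,
\begin{equation}\label{eq:void}
\PP\bigl(\ell_{\tau_a}(s)=\ell_{\tau_{a'}}(s)\bigr)=\EE\exp\Bigl(-\frac{a-a'}{a'\mathcal A}\Bigr),\qquad\text{where}\quad\mathcal A=\int_0^s\e^{\sqrt2W_y}\,dy .
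\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:unit}]
\emph{Step 1: moments.} Let $\Xi$ be given by~\eqref{eq:holder} at time $\tau_\e$, so that $Y^*_{\tau_\e}\le C(1+\Xi)$. Fix $1\le a<b\le\e$, and let $n_1<n_2<\cdots$ be the times of the round trips in $(\tau_a,\tau_b]$. Take $\lambda\equiv1$, and add up the increments of~\eqref{eq:tanaka} over the steps in $(\tau_a,\tau_b]$ at whose start the last extreme stratum visited is $\X_0$. We have $f_n=O(\gamma Y_n^*)$ on $\X_0$ and $f_n=\bar\gamma_n\cR(Y_n)+O(\gamma Y_n^*)$ on $\X_d$. Up to one update per round trip, these steps contain all the updates of $Y(0)$ and none of those of $Y(d)$. Hence
\begin{equation}\label{eq:count}
\sum_k\bar\gamma_{n_k}\cR(Y_{n_k})=b-a+\widetilde M+O\bigl(\gamma(1+\Xi)(d+\cN)\bigr).
\end{equation}
Here $\widetilde M$ is a martingale transform of $M$, and $\|\widetilde M\|_p\le C_p\sqrt{\gamma d}$.

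Take $a=1$ and $b=\e$. By~\eqref{eq:holder} and~\eqref{eq:res}, $\cR(Y_{n_k})\ge cd(1+\Xi)^{-4}$. If $(1+\Xi)^5\le c'd$ with $c'$ small, the term in $\cN$ on the right of~\eqref{eq:count} is absorbed by the left-hand side. Otherwise we use $\cN\le C/\gamma$. In both cases,
\[
\gamma d\,\cN\le C(1+\Xi)^5(1+|\widetilde M|).
\]
This proves the second moment bound. It remains to identify the limit in law of $\gamma R\,\cN$ and its mean.

\emph{Step 2: the case $s=0$.} By~\eqref{eq:holder}, $\max_k|Y_n(k)-Y_n(0)|\to0$ in probability, uniformly in $n\le\tau_\e$. By~\eqref{eq:flat}, $\cR(Y_n)=R\,(Y_n(0)+o(1))$. So~\eqref{eq:count} places $\gamma R\,\cN(\tau_a,\tau_b]$ between $(b-a)/b-o(1)$ and $(b-a)/a+o(1)$. Subdividing $[1,\e]$, we get $\gamma R\,\cN\to\int_1^\e da/a=S(0)$ in probability.

\emph{Step 3: the case $s>0$.} We may assume that the convergence in Lemma~\ref{lem:limit} is almost sure. Let $T>0$ be a stopping time with $Z_T=0$. By~\eqref{eq:ito} with $\lambda\equiv1$, for $t>T$ close to $T$,
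\[
0\le M_t-M_T+(t-T)/2+\ell_t(0)-\ell_T(0).
\]
The law of the iterated logarithm for $M$ forces $\ell_t(0)>\ell_T(0)$ for all $t>T$. The same holds at the endpoint $s$, by considering $\int_{Z_t}^s\ell_t=t-\int_0^{Z_t}\ell_t$.

Apply this at $\tau_1$, at $\tau_\e$, and at the successive alternate hitting times of $s$ and $0$ after $\tau_1$. The discrete counterparts of these times converge to them. Indeed, they cannot be earlier in the limit, by uniform convergence. They cannot be later, since the weight of an extreme stratum increases only when this stratum is visited. So $\cN$ converges to the number $\cN_\infty$ of round trips of $Z$ in $(\tau_1,\tau_\e]$.

Cut $[1,\e]$ at the points $\e^{i2^{-k}}$. The number of cells $[a',a]$ with $\ell_{\tau_a}(s)>\ell_{\tau_{a'}}(s)$ increases to $\cN_\infty$ as $k\to\infty$. This is because each round trip raises $\ell(s)$, and $\ell(0)$ increases between two round trips. By~\eqref{eq:void},
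\[
\EE[\cN_\infty]=\lim_{k\to\infty}2^k\,\EE\Bigl[1-\exp\bigl(-(\e^{2^{-k}}-1)/\mathcal A\bigr)\Bigr]=\EE[1/\mathcal A].
\]

This negative moment is classical (see~\cite{Duf}); we recall how to compute it. Let $\mathcal A_t=\int_0^t\e^{2W_u}du$. Bougerol's identity~\cite{Bou} states that $\sinh W_t$ has the law of $\sqrt{\mathcal A_t}$ times an independent standard Gaussian variable. Let $p$ be the density of this law and $g$ the density of $W_t$, so that $p(\sinh u)=g(u)/\cosh u$. Then
\[
\EE\Bigl[\frac1{\mathcal A_t}\Bigr]=-2\int_0^\infty\frac{p'(x)}x\,dx=2\int_0^\infty\Bigl(\frac u{t\sinh u\cosh u}+\frac1{\cosh^2u}\Bigr)g(u)\,du=\frac{\EE[W_t\coth W_t]}t,
\]
after an integration by parts in the second term. Since $\mathcal A$ has the law of $2\mathcal A_{s/2}$, we conclude that $s\,\EE[\cN_\infty]=S(s)$.
\end{proof}

\subsection{Proofs of the technical lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
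By linearity, we may assume that $|\phi|\le1$ and that $\phi$ is supported on $\X_j\times\X_k$ and its transpose, with $k\in\{j,j+1\}$. Let $\hat Y=Y(j)\vee Y(k)$. Testing the equation against $w$ gives
\[
\iint c_Y(\nabla w)^2\le\iint c_Y\phi^2\le C/\hat Y .
\]
Thus $|\mu_j(w)-\mu_k(w)|\le C$ by~\eqref{eq:ell}.

Set $\tilde w=w-\mu_j(w)$. This function is $P_Y$-harmonic outside $\X_j\cup\X_k$, so the supremum of $|\tilde w|$ is its supremum over this set. On this set, $|P_Y\tilde w-\tilde w|\le1$. The minorization in~\eqref{eq:ell} therefore gives $\sup|\tilde w|\le C+\rho\sup|\tilde w|$, which bounds $w$.

For $l\ge k$, the maximum principle shows that the oscillation of $w$ over $\X_l\cup\dots\cup\X_d$ equals its oscillation over $\X_l$. By the minorization, this oscillation is multiplied by at most $\rho$ when $l$ increases by one. The same holds to the left of $j$. This proves~\eqref{eq:pot}.

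Write $G=G_Y^i$, and take for $\phi$ the sign of $\nabla G$ on $\X_j\times\X_k$ and its transpose. Then
\[
\frac12\iint c_Y\,\phi\,\nabla G=\frac12\iint c_Y\nabla w\,\nabla G=\mu_{i+1}(w)-\mu_i(w)\le C\rho^{|i-j|}.
\]
Hence $\int|G-\mu_j(G)|\,d\mu_k\le C\rho^{|i-j|}(Y(j)\vee Y(k))$ whenever $|j-k|\le1$. For $x\in\X_j$,
\[
\bigl(G(x)-\mu_j(G)\bigr)\int c_Y(x,y)\,\mu(dy)=\int c_Y(x,y)\bigl(G(y)-\mu_j(G)\bigr)\mu(dy)-\cL_YG(x)=O(\rho^{|i-j|}).
\]
So $|G(x)-\mu_j(G)|\le C\rho^{|i-j|}Y(j)$, and~\eqref{eq:green} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Here $\gamma$ is of exact order $1/d$. The main task is to average the term $A$ in~\eqref{eq:tanaka}. The Metropolis rule is not differentiable, so this term depends on the law of the small differences $H(j\pm1)-H(j)$, as well as on the position inside the stratum.

\emph{Step 0: localization.} Fix $0<l_-<l_+$. Consider the bounds
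\begin{equation}\label{eq:good}
\begin{aligned}
&Y_n^*\le1/\eta\quad\text{and}\quad|Y_n(k)-Y_n(l)|\le\eta^{-1}(|k-l|/d)^{1/4}&&\text{whenever }\bar Y_n\le l_+,\\
&\min_jY_n(j)\ge\eta&&\text{whenever }\bar Y_n\ge l_- .
\end{aligned}
\end{equation}
Their probability tends to one when $d\to\infty$ and then $\eta\to0$. The first line follows from~\eqref{eq:holder} at $\tau_a$ with $a$ large, since $\bar Y_{\tau_a}\ge ca(1+\Xi)^{-4}$. For the second, suppose that $Y_n(j)<2\eta$ and $\bar Y_n\ge l_-$ at some time. Then $Y^*_{T_j(2\eta)}\ge l_-$, which has probability at most $C(\eta/l_-)^9$ by~\eqref{eq:holder}. Take a union bound over a grid of $O(\eta^{-8})$ strata, and use the first line.

We stop the run if~\eqref{eq:good} fails or if $\bar Y_n$ exceeds $l_+$. We also discard the times when $\bar Y_n<l_-$. By~\eqref{eq:fv}, \eqref{eq:bracket} and the first line of~\eqref{eq:good}, their contribution to the quantities below vanishes as $l_-\to0$. During the retained times, each stratum is visited $O(1/\gamma)$ times, and $\max_j|H_n(j+1)-H_n(j)|=o(1)$. Constants may now depend on $\eta$.

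\emph{Step 1: averaging inside a stratum.} Let $v$ be a function on $\X_j$ with $|v|\le1$. Let $(\omega_m)$ be a bounded adapted process with total variation $o(1/\gamma)$. Then, uniformly in $j$ and $v$,
\begin{equation}\label{eq:avg}
\EE\max_n\Bigl|\gamma\sum_{m\le n}\omega_m\un_{\{I_m=j\}}\bigl(v(X_m)-\mu_j(v)\bigr)\Bigr|\to0,
\end{equation}
where the sum runs over the retained times.

To see this, let $\chi$ be the potential in the network $c_\star$ of $\phi(x,y)=(v(x)-v(y))/c_\star(x,y)$ on $\X_j^2$. By~\eqref{eq:pot}, $\chi$ is bounded and $|\nabla\chi|\le C\rho^{|I-j|}$. Moreover,
\[
\un_{\X_j}\bigl(v-\mu_j(v)\bigr)=P_\star\chi-\chi=P_{Y_m}\chi-\chi+o(1)\rho^{|I-j|}.
\]
The last term contributes $o(1)$ to~\eqref{eq:avg}. Write $(P_{Y_m}\chi-\chi)(X_m)$ as $\chi(X_{m+1})-\chi(X_m)$ minus a martingale increment. The first part contributes $o(1)$ by summation by parts, and the second has variance $O(\gamma)$.

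\emph{Step 2: the local differences are Gaussian.} Set
\[
u_n^\pm(j)=\gamma^{-1/2}\bigl(H_n(j\pm1)-H_n(j)\bigr).
\]
Let $V^j(x)$ be the variance of $G_\star^j$ under $P_\star(x,\cdot)$, and let $\sigma_j^2=\frac12\mu(V^j)$. By~\eqref{eq:green}, $\sigma_j\le C$. As in~\eqref{eq:res}, $\mu_{j+1}(G_\star^j)-\mu_j(G^j_\star)\ge1$. Since $P_\star(x,\cdot)\ge\kappa(\mu_j+\mu_{j+1})$ on $\X_j$, we also have $\sigma_j\ge c$.

Let $M^j$ be the martingale in~\eqref{eq:tanaka} when $\lambda$ is the indicator of the edge $j$. Then
\[
Y_n(j+1)-Y_n(j)=M_n^j+O(\gamma).
\]
By~\eqref{eq:flat}, an increment of $M^j$ starting from $X_m\in\X_i$ has conditional variance
\[
\gamma^2Y_m(i)^2\bigl(V^j(X_m)+o(1)\rho^{|i-j|}\bigr).
\]
Fix $a>0$, and apply~\eqref{eq:avg} in each stratum $i$ with $\omega_m=Y_m(i)^2$. For $i$ at bounded distance from $j$, the sum of $\gamma Y_m(i)^2$ over the visits to $\X_i$ before $T_j(a)$ tends to $a^2/2$. The other strata are controlled by the factor $\rho^{|i-j|}$. Hence $\gamma^{-1}\langle M^j\rangle_{T_j(a)}-a^2\sigma_j^2\to0$ in probability, uniformly in $j$.

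The jumps of $\gamma^{-1/2}M^j$ tend to zero. The total variation of $\gamma^{-1}\langle M^j,M^k\rangle$ is at most $C\sum_i\rho^{|i-j|+|i-k|}$. Suppose that $|j-k|\to\infty$. By the martingale central limit theorem~\cite[Corollary~3.1]{HH}, $u^+_{T_j(a)}(j)/\sigma_j$ and $u^+_{T_k(a)}(k)/\sigma_k$ then converge to independent standard Gaussian variables. The same holds for $u^-$, with $\sigma_{j-1}$ in place of $\sigma_j$. Let $\nu_j^\pm$ be the corresponding centered Gaussian laws, with variances $\sigma_j^2$ and $\sigma_{j-1}^2$.

Let $\varphi$ be bounded and continuous, and let $(z_j)$ be bounded and deterministic. By a second moment computation, for each $a>0$ and each interval $J\subset[0,1]$,
\[
\frac1d\sum_{j/d\in J}z_j\Bigl(\varphi\bigl(u^\pm_{T_j(a)}(j)\bigr)-\nu_j^\pm(\varphi)\Bigr)\to0\qquad\text{in }L^2.
\]
Integrate over $a$. A visit to $\X_j$ at time $m$ corresponds to the interval $(Y_{m-1}(j),Y_m(j)]$ of values of $a$. By~\eqref{eq:good}, $Y_n$ is nearly constant over short intervals $J$. We obtain, in probability,
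\begin{equation}\label{eq:lln}
\max_n\Bigl|\frac1d\sum_jz_j\,\gamma\sum_{m\le n}\un_{\{I_m=j\}}Y_m(j)\Bigl(\varphi\bigl(u_m^\pm(j)\bigr)-\nu_j^\pm(\varphi)\Bigr)\Bigr|\to0 .
\end{equation}

\emph{Step 3: the adaption term.} Assume that $|\lambda_j|\le C$ and $|\lambda_{j+1}-\lambda_j|\le C/d$. The two extreme strata contribute $O(\gamma)$ to $A$ and $\langle M\rangle$, and we ignore them. We show that there are bounded deterministic numbers $b_j$, independent of $\lambda$, such that
\begin{equation}\label{eq:A}
\max_n\Bigl|A_n-\gamma\sum_jb_j\lambda_jY_n(j)\Bigr|\to0\qquad\text{in probability.}
\end{equation}

Let $j=I_n$, and apply~\eqref{eq:pert} to $Y_{n-1}$ and $Y_n$. By~\eqref{eq:flat}, near $\X_j$,
\begin{equation}\label{eq:gradF}
\nabla F_{Y_{n-1}}=\lambda_jY_n(j)\nabla\psi+o(1).
\end{equation}
The factor $c_{Y_{n-1}}/c_{Y_n}-1$ equals $\gamma_n$ on $\X_j^2$. On $\X_j\times\X_{j\pm1}$, it equals
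\[
\int_{H_{n-1}(j)}^{H_n(j)}\un\Bigl\{H_n(j\pm1)-h\le\ln\frac{q(y,x)}{q(x,y)}\Bigr\}\,dh+O(\gamma^2).
\]
We may also replace the network $c_{Y_n}$ by $c_\star$. Indeed, let $w$ and $w_\star$ be the potentials of the source $\phi$ in these two networks. Then $w-w_\star$ is the potential in $c_{Y_n}$ of
\[
\bigl(1-c_\star/(Y_n(j)c_{Y_n})\bigr)(\phi-\nabla w_\star),
\]
and so it is $o(\sup|\phi|)$ by~\eqref{eq:pot}.

Let $\beta_j^0$ be the potential in $c_\star$ of $\nabla\psi$ restricted to $\X_j^2$. Let $\beta_j^\pm(\cdot,u)$ be that of $\nabla\psi$ restricted to the pairs $(x,y)\in\X_j\times\X_{j\pm1}$ with $\sqrt\gamma\,u\le\ln(q(y,x)/q(x,y))$, and to their transposes. We have shown that
\[
(F_{Y_n}-F_{Y_{n-1}})(X_n)=\gamma\lambda_jY_n(j)\bigl(\beta_j^0(X_n)+\tilde\beta_n^++\tilde\beta_n^-\bigr)+o(\gamma),
\]
where $\tilde\beta_n^\pm$ is an average of $\beta_j^\pm(X_n,u)$ over $|u-u_n^\pm(j)|\le\sqrt\gamma$. All these functions are bounded. Moreover, $u\mapsto\beta_j^\pm(x,u)$ has total variation at most $C$: a signed sum of its increments over disjoint intervals is the potential of a bounded source supported near $\X_j$. Define
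\[
b_j=\mu_j(\beta_j^0)+\sum_\pm\int\beta_j^\pm\,d(\mu_j\otimes\nu_j^\pm)\quad(0<j<d),\qquad b_0=b_d=0.
\]

The term $\beta^0_j$ is averaged by~\eqref{eq:avg}. For the other terms, let $\varphi_l$, $|l|\le\eps^{-2}$, be the hat functions centered at $\eps l$ with half-width $\eps$, and let $\varphi_\infty=1-\sum_l\varphi_l$. Let $v_l(x)$ be the variation of $\beta_j^\pm(x,\cdot)$ on $[\eps(l-2),\eps(l+2)]$, so that $\sum_lv_l\le C$. Writing $u=u_n^\pm(j)$, we have for large $d$
\[
\Bigl|\tilde\beta_n^\pm-\sum_l\varphi_l(u)\beta_j^\pm(X_n,\eps l)\Bigr|\le\sum_l\varphi_l(u)v_l(X_n)+C\varphi_\infty(u).
\]
Apply~\eqref{eq:avg} and then~\eqref{eq:lln} to each term of the approximation and of the error bound. This is allowed because $\omega_m=Y_m(j)\varphi_l(u_m^\pm(j))$ changes $O(1/\gamma)$ times, by $O(\sqrt\gamma/\eps)$ each time. After averaging, the error bound becomes
\[
\sum_l\nu_j^\pm(\varphi_l)\mu_j(v_l)+C\nu_j^\pm(\varphi_\infty)\le C\eps,
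\]
since $c\le\sigma_j\le C$. The averaged approximation differs from $\int\beta_j^\pm\,d(\mu_j\otimes\nu_j^\pm)$ by at most the same amount. Letting $\eps\to0$ proves~\eqref{eq:A}.

\emph{Step 4: passage to the limit.} Let $r_j=\frac12\iint_{\X_j\times\X}c_\star(\nabla\psi)^2$. As in~\eqref{eq:res}, $1/2\le r_j\le C$. Test the equation for $\psi$ against the function equal to $\psi$ on the strata $j,\dots,k$, to $\mu_j(\psi)$ on their left and to $\mu_k(\psi)$ on their right. This gives
\begin{equation}\label{eq:r}
\sum_{j\le i<k}r_i=\mu_k(\psi)-\mu_j(\psi)+O(1).
\end{equation}
Define the points, the numbers $m_j$, the profile and the clock by
\[
y_j=\gamma\sum_{i<j}r_i,\qquad m_j=\gamma\sum_{i<j}\Bigl(b_i-\frac{r_i}2\Bigr),\qquad\ell(y_j)=\e^{-m_j}Y_n(j),\qquad t=\gamma\sum_jr_j\,\ell(y_j).
\]
Interpolate $\ell$ linearly, and set $Z=y_{I_n}$. By~\eqref{eq:r}, $y_d\to s$.

For a $C^1$ function $\lambda$, take $\lambda_j=\lambda(y_j)\e^{-m_j}$ in~\eqref{eq:tanaka}. The terms $f_0$, $D_0$ and $B_n$ tend to zero. Up to errors tending to zero in probability, uniformly for bounded $t$,
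\[
f_n=\int_0^Z\lambda\ell,\qquad D_n-A_n=\lambda(s)\ell(s)-\lambda(0)\ell(0)-\int_0^s\Bigl(\lambda'+\frac\lambda2\Bigr)\ell,\qquad\langle M\rangle_n=\int_0^s\lambda^2\ell^2 .
\]
The first identity follows from~\eqref{eq:gradF}, \eqref{eq:r} and~\eqref{eq:good}. The second follows from~\eqref{eq:A} and a summation by parts; the numbers $m_j$ are chosen to cancel the $b_j$. The third follows from~\eqref{eq:gradF} and~\eqref{eq:avg}, since an increment of $M$ starting from $\X_j$ has averaged conditional variance $\gamma^2(2r_j\lambda_j^2Y(j)^2+o(1))$.

The profile is equicontinuous in $y$ and nondecreasing in $t$, and its integral is $t+o(1)$. So it is equicontinuous in $(t,y)$, and tight. The martingales have vanishing jumps, and their brackets are tight with continuous limits. They are therefore tight, and their limits are continuous local martingales with the limiting brackets~\cite[Chapters~VI and~IX]{JS}. By~\eqref{eq:tanaka}, $\int_0^Z\ell$ is tight with continuous limits. So is $Z$ for $t>0$, by the lower bound in~\eqref{eq:good}.

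In the limit, $\ell$ is the occupation density of $Z$ by the choice of the clock, and $\ell_t(0)\to\infty$ by~\eqref{eq:moment}. Let $M^\lambda$ be the limiting local martingale. Polarization and the occupation formula give
\[
d\langle M^\lambda,M^{\tilde\lambda}\rangle_t=2(\lambda\tilde\lambda)(Z_t)\,\ell_t(Z_t)\,dt .
\]
Hence $dM^\lambda=\lambda(Z)\,dM^1$, and the limit of~\eqref{eq:tanaka} is~\eqref{eq:ito}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
We use the Riccati equation which gives the Laplace transform of Feller's branching diffusion in a Brownian environment (see~\cite{BH}). A related self-repelling diffusion, built from an evolving scale function, appears in~\cite{LST}.

Fix $a>0$, $\zeta\ge0$ and a continuous function $g\ge0$ on $[0,s]$. For a smooth function $B$, let $\lambda_t$ be the solution of the backward equation in $y$
\begin{equation}\label{eq:riccati}
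\lambda_t'=\ell_t\lambda_t^2-B'\lambda_t-g,\qquad\lambda_t(s)=\zeta .
\end{equation}
It satisfies $0\le\lambda_t\le(\zeta+\int g)\,\e^{\operatorname{osc}B}$. The equation for $\lambda_t\e^B$ does not involve $B'$. So $\lambda_t$ is defined for any continuous $B$, and depends continuously on $B$ in the supremum norm. For $t\le\tau_a$, set
\[
\Theta_t=\exp\Bigl(-\int_0^sg\ell_t-\zeta\ell_t(s)-\int_0^{Z_t}\lambda_t\ell_t-\bigl(a-\ell_t(0)\bigr)\lambda_t(0)\Bigr)\in(0,1].
\]
Let $\mathbf E$ denote the average over $B$, with $(Z,\ell)$ fixed. We claim that $\mathbf E[\Theta_{t\wedge\tau_a}]$ is a martingale when $B=W$ is an independent Brownian motion. We may stop the process when $\max\ell_t$ reaches a large constant.

Omitting the index $t$, define
\[
K(y,z)=\exp\Bigl(B(z)-B(y)-2\int_y^z\lambda\ell\Bigr),\qquad J(z)=\int_0^{Z\wedge z}K(y,z)\ell(y)\,dy+\bigl(a-\ell(0)\bigr)K(0,z).
\]
Linearizing~\eqref{eq:riccati} gives the functional derivatives
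\[
\frac{\delta\lambda(y)}{\delta\ell(z)}=-\un_{\{y<z\}}\lambda(z)^2K(y,z),\qquad\frac{\delta\lambda(y)}{\delta B'(z)}=\un_{\{y<z\}}\lambda(z)K(y,z),\qquad\frac{\delta\Theta}{\delta B'(z)}=-\Theta\,\lambda(z)J(z).
\]
Since $\ell$ is the occupation density of $Z$, the first formula shows that $t\mapsto\lambda_t(y)$ is Lipschitz, with derivative $-\un_{\{y<Z\}}\lambda(Z)^2K(y,Z)$.

The functions $\lambda_t$ and $\lambda_t'$ are jointly continuous. Freezing $\lambda_t$ on a fine partition of time extends~\eqref{eq:ito} to $\lambda=\lambda_t$, with the extra term $(\int_0^Z\ell\,\partial_t\lambda)\,dt$. We now apply It\^o's formula to $\Theta$. The terms in $d\ell_t(0)$ and $d\ell_t(s)$ cancel, and we find
\begin{align}
\frac{d\Theta}\Theta&=-\lambda(Z)\,dM+\Bigl(-g-\lambda'-\frac\lambda2+\ell\lambda^2+\lambda^2J\Bigr)(Z)\,dt\notag\\
&=-\lambda(Z)\,dM+\Bigl(B'\lambda-\frac\lambda2+\lambda^2J\Bigr)(Z)\,dt .\label{eq:drift}
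\end{align}

Take for $B$ the convolution of a two-sided Brownian motion $W$ with a nonnegative mollifier of width $\eps$. Then $B'$ is a stationary Gaussian process, and its covariance $k_\eps$ is an even probability density which concentrates at zero. Gaussian integration by parts gives
\[
\mathbf E\bigl[B'(Z)\lambda(Z)\Theta\bigr]=\int_0^sk_\eps(z-Z)\,\mathbf E\Bigl[\Theta\,\lambda(z)\bigl(\un_{\{z>Z\}}K(Z,z)-\lambda(Z)J(z)\bigr)\Bigr]dz .
\]
As $\eps\to0$, the quantities $\Theta,\lambda,K,J$ converge uniformly in space to their values for $B=W$, which are continuous. They are dominated by $C\exp(C\operatorname{osc}_{[-1,s+1]}W)$. If $0<Z<s$, the right-hand side therefore tends to
\[
\mathbf E\bigl[\Theta\,(\lambda/2-\lambda^2J)(Z)\bigr].
\]
So the average of the drift of $\Theta$ in~\eqref{eq:drift} is bounded, and tends to zero for almost every $t$. This proves the claim.

At time $\tau_a$ we have $Z=0$ and $\ell(0)=a$. As $t\to0$, $\ell_t\to0$ and $\lambda_t(0)\to\zeta\e^{W_s}+\int g\e^W$. With $\zeta=0$, the claim gives
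\[
\EE\exp\Bigl(-\int_0^sg\,\ell_{\tau_a}\Bigr)=\EE\exp\Bigl(-a\int_0^sg\,\e^W\Bigr),
\]
which identifies the law of $\ell_{\tau_a}$.

With $g=0$ and $\zeta>0$, equation~\eqref{eq:riccati} gives $1/\lambda_t(0)=\e^{-W_s}/\zeta+\int_0^s\ell_t\e^{-W}$. Use the martingale property between $\tau_{a'}$ and $\tau_a$, and let $\zeta\to\infty$. The probability in~\eqref{eq:void} is then
\[
\EE\exp\Bigl(-(a-a')\Big/\int_0^s\ell_{\tau_{a'}}\e^{-W}\Bigr).
\]
By the first part of the lemma, the integral has the law of $a'\mathcal A$.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Speed and accuracy.} The parameter $s=\gamma\cT_\star/d$ has a statistical meaning. The error in the estimated free energy difference between the extreme strata is $H_n(d)-H_n(0)$. By Lemmas~\ref{lem:limit} and~\ref{lem:law}, at the times $\tau_a$ this error is asymptotically Gaussian, with variance $s$ and mean $m_d$. The mean depends on the model, but has no effect on the round trips. The speed-up is thus a universal function of the variance of the current estimate. Our results concern exploration. They do not say that the algorithm computes averages more accurately than the ideal sampler.

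\paragraph{What is not covered.} Inserting $S(s)\sim\sqrt{s/\pi}$ in Theorem~\ref{th:main} suggests a round trip time $\sqrt{\pi d\,\cT_\star/\gamma}$ when $\gamma$ is small and $\gamma d$ is large. This is of order $d^{3/2}/\sqrt\gamma$, in agreement with the scaling of the true self-avoiding walk. We have proved it only when $d\to\infty$ first and $\gamma d\to\infty$ afterwards. Finally, A1 makes each stratum relax in a bounded number of steps. It excludes hidden barriers which grow with $d$, as well as proposals which move slowly in the directions transverse to the reaction coordinate.

\begin{thebibliography}{99}\small

\bibitem{APP} D.~J. Amit, G.~Parisi and L.~Peliti, Asymptotic behavior of the ``true'' self-avoiding walk, \emph{Phys. Rev. B} 27 (1983).

\bibitem{BH} C.~B\"oinghoff and M.~Hutzenthaler, Branching diffusions in random environment, \emph{Markov Process. Related Fields} 18 (2012).

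\bibitem{Bou} P.~Bougerol, Exemples de th\'eor\`emes locaux sur les groupes r\'esolubles, \emph{Ann. Inst. H. Poincar\'e B} 19 (1983).

\bibitem{DL} C.~Dai and J.~S. Liu, Wang-Landau algorithm as stochastic optimization and its acceleration, \emph{Phys. Rev. E} 101 (2020), 033301.

\bibitem{Dayal} P.~Dayal, S.~Trebst, S.~Wessel, D.~W\"urtz, M.~Troyer, S.~Sabhapandit and S.~N. Coppersmith, Performance limitations of flat-histogram methods, \emph{Phys. Rev. Lett.} 92 (2004), 097201.

\bibitem{Duf} D.~Dufresne, Laguerre series for Asian and other options, \emph{Math. Finance} 10 (2000).

\bibitem{EL} A.~Eberle and F.~L\"orler, Convergence rates of self-repellent random walks, their local time and Event Chain Monte Carlo, preprint (2025).

\bibitem{FJKLS1} G.~Fort, B.~Jourdain, E.~Kuhn, T.~Leli\`evre and G.~Stoltz, Convergence of the Wang-Landau algorithm, \emph{Math. Comp.} 84 (2015).

\bibitem{FJKLS2} G.~Fort, B.~Jourdain, E.~Kuhn, T.~Leli\`evre and G.~Stoltz, Efficiency of the Wang-Landau algorithm: a simple test case, arXiv:1310.6550.

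\bibitem{SHUS} G.~Fort, B.~Jourdain, T.~Leli\`evre and G.~Stoltz, Self-healing umbrella sampling: convergence and efficiency, arXiv:1410.2109.

\bibitem{Partial} G.~Fort, B.~Jourdain, T.~Leli\`evre and G.~Stoltz, Convergence and efficiency of adaptive importance sampling techniques with partial biasing, arXiv:1610.09194.

\bibitem{HH} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{JR} P.~E. Jacob and R.~J. Ryder, The Wang-Landau algorithm reaches the flat histogram criterion in finite time, \emph{Ann. Appl. Probab.} 24 (2014).

\bibitem{JS} J.~Jacod and A.~N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd edition, Springer, 2003.

\bibitem{JLZ} B.~Jourdain, T.~Leli\`evre and P.-A. Zitt, Convergence of metadynamics: discussion of the adiabatic hypothesis, arXiv:1904.08667.

\bibitem{KMMP} E.~Kosygina, L.~Mar\^ech\'e, T.~Mountford and J.~Peterson, Functional limit theorems for self-interacting random walks, arXiv:2610.28935.

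\bibitem{KP} E.~Kosygina and J.~Peterson, Convergence of rescaled ``true'' self-avoiding walks to the T\'oth-Werner ``true'' self-repelling motion, arXiv:2502.10960.

\bibitem{LST} T.~Lupu, C.~Sabot and P.~Tarr\`es, Inverting the Ray-Knight identity on the line, \emph{Electron. J. Probab.} 26 (2021).

\bibitem{METK} B.~Massouli\'e, C.~Erignoux, C.~Toninelli and W.~Krauth, Velocity trapping in the lifted TASEP and the true self-avoiding random walk, arXiv:2503.10575.

\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd edition, Springer, 1999.

\bibitem{Toth} B.~T\'oth, The ``true'' self-avoiding walk with bond repulsion on $\mathbb Z$: limit theorems, \emph{Ann. Probab.} 23 (1995).

\bibitem{TV} B.~T\'oth and B.~Vet\H{o}, Continuous time `true' self-avoiding random walk on $\mathbb Z$, arXiv:0909.3863.

\bibitem{TW} B.~T\'oth and W.~Werner, The true self-repelling motion, \emph{Probab. Theory Related Fields} 111 (1998).

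\bibitem{THT} S.~Trebst, D.~A. Huse and M.~Troyer, Optimizing the ensemble for equilibration in broad-histogram Monte Carlo simulations, \emph{Phys. Rev. E} 70 (2004), 046701.

\bibitem{WL} F.~Wang and D.~P. Landau, Efficient, multiple-range random walk algorithm to calculate the density of states, \emph{Phys. Rev. Lett.} 86 (2001).

\end{thebibliography}

\end{document}
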